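# Technical Note: The Approximation Threshold for Randomized Robust Logit Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust assortment optimization under the multinomial logit choice model when the number of offered products is limited, in total or within nested categories. The firm may randomize its assortment, and it maximizes the worst-case expected revenue over an uncertainty set of preference weights. For explicitly listed finite uncertainty sets, we show that the best approximation factor achievable in polynomial time is exactly $1/2$, unless NP = RP. The hardness holds under a single cardinality limit. If purchase probabilities are at most $\bar p$, then the threshold for nested category limits is $1/(1+\bar p)$. The firm can obtain these factors without knowing the uncertainty set. When an adversary picks each of $T$ customers from an unknown compact set, a polynomial-time policy that observes only sales attains them up to an additive loss of $O(\sqrt{nT}\log T)$, for $n$ products with revenues at most one. Under the nested logit model, in contrast, the randomized problem with a finite uncertainty set is NP-hard to approximate within any constant factor, even with one nest and no limits.

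## 1. Introduction and Problem Formulation

A firm that selects an assortment rarely knows the preferences of its customers, and it rarely has room for every product. Rusmevichientong and Topaloglu (2009, 2012) address the first difficulty under the multinomial logit choice model. They show that a revenue-ordered assortment maximizes the worst-case revenue over any compact uncertainty set, and that this assortment grows with the uncertainty. The firm thus protects itself by offering more products. In this paper, we ask how much protection can be computed when a capacity limit rules out this remedy.

A single assortment is then inadequate. Suppose that all revenues are equal and each possible customer class considers only a subset of the products. An assortment has positive worst-case revenue exactly when it meets every one of these subsets. Under a cardinality limit, finding such an assortment is the hitting set problem, so no approximation factor is possible unless P = NP. The natural alternative is to rotate products by drawing the assortment at random. Wang et al. (2024) introduce this formulation, show that randomization helps under the cardinality-constrained logit model, and develop exact and heuristic solution methods. We know of no earlier constant-factor guarantee for it.

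The usual approach to such a max-min problem repeatedly optimizes against a mixture of the possible models. Here, that subproblem is assortment optimization under a mixture of logits, which Désir et al. (2022) show to be hard to approximate within a factor that is nearly linear in the number of classes. Other work on robust assortments treats the Markov chain model (Désir et al. 2024) and estimation from observational data (Lu et al. 2026). In the learning literature, Agrawal et al. (2019) obtain regret of order $\sqrt{nT}$, up to logarithmic factors, when the preference weights are fixed. When an adversary changes the weights, Chen et al. (2021) show that the regret against the best fixed assortment of $K$ products is of order $\min\{T,\sqrt{n^KT}\}$ for fixed $K$.

We now describe the problem. The products are indexed by $N=\{1,\ldots,n\}$, and product $i$ has revenue $w_i>0$. A customer with preference weights $\boldsymbol v\in\Re^n_+$ who is offered $S$ buys product $i\in S$, or buys nothing, with probabilities

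$$\phi_i(S,\boldsymbol v)=\frac{v_i}{1+\sum_{j\in S}v_j},\qquad \phi_0(S,\boldsymbol v)=\frac{1}{1+\sum_{j\in S}v_j}.$$

We set $\phi_i(S,\boldsymbol v)=0$ for products outside $S$. The expected revenue is $f(S,\boldsymbol v)=\sum_{i\in S}w_i\phi_i(S,\boldsymbol v)$.

We are given a *laminar* family $\mathcal L$ of categories, meaning that any two categories are disjoint or nested. Each category $C$ has an integer limit $k_C\ge1$. The feasible assortments and their fractional relaxation are

$$\mathcal F=\{S\subseteq N:|S\cap C|\le k_C\ \ \forall C\in\mathcal L\},\qquad \mathcal P=\Big\{\boldsymbol x\in[0,1]^n:\sum_{i\in C}x_i\le k_C\ \ \forall C\in\mathcal L\Big\}.$$

A cardinality limit corresponds to $\mathcal L=\{N\}$. Joint assortment and pricing with finite price menus is also covered, by creating one copy of a product for each price and allowing at most one copy.

For a nonempty compact uncertainty set $\mathcal V\subset\Re^n_+$, we consider

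$$\text{(Randomized Robust Logit)}\qquad Z(\mathcal V)\equiv\max_{\mu}\ \min_{\boldsymbol v\in\mathcal V}\ \mathbb E_{S\sim\mu}\,f(S,\boldsymbol v),$$

where $\mu$ ranges over the distributions on $\mathcal F$. The worst-case weights may depend on $\mu$, but not on the assortment that is drawn. We write

$$p=\max_{S\in\mathcal F,\ \boldsymbol v\in\mathcal V}\ [1-\phi_0(S,\boldsymbol v)]<1$$

for the largest possible purchase probability.

Let $\omega_i(\boldsymbol v)=v_i/(1+v_i)$ be the probability that product $i$ sells when offered alone. For $z\ge0$, define

$$H(z)=\max_{\boldsymbol x\in\mathcal P}\ \min_{\boldsymbol v\in\mathcal V}\ \sum_{i\in N}x_i\,\omega_i(\boldsymbol v)\,(w_i-z)^+ .$$

This function is continuous, nonnegative and nonincreasing, so it has a unique fixed point, which we denote by $\tau(\mathcal V)$. Our first result shows that this fixed point approximates the robust revenue.

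**Theorem 1.1 (Known Uncertainty Set).** *For any laminar limits and any compact $\mathcal V$,*

$$\tau(\mathcal V)\le Z(\mathcal V)\le(1+p)\,\tau(\mathcal V).$$

*If $\mathcal V$ is finite and listed explicitly, then, in time polynomial in the input size and $\log(1/\epsilon)$, we can sample from a distribution on $\mathcal F$ whose worst-case expected revenue is at least $(1-\epsilon)Z(\mathcal V)/(1+p)$. In particular, $Z(\mathcal V)/2$ is attainable in polynomial time.*

The distribution is simple. It discards the products whose revenues do not exceed a threshold, and rotates the others with fixed frequencies. Since $\tau(\mathcal V)$ can only decrease as $\mathcal V$ grows, more uncertainty makes more products eligible for the rotation.

Theorem 1.1 asks the firm to specify $\mathcal V$ and to optimize over it. Our second result removes both requirements. Suppose that $T$ customers arrive one at a time. In period $t$, the firm chooses a distribution on $\mathcal F$. An adversary who knows this distribution and the entire past chooses $\boldsymbol v^t\in\mathcal V$. The assortment is then drawn, and the firm observes only the customer's choice. No policy can guarantee an expected revenue above $TZ(\mathcal V)$, even if it knows $\mathcal V$, because the adversary can pick the worst weights in every period.

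**Theorem 1.2 (Unknown Uncertainty Set).** *Suppose that the limits are laminar, $w_i\le1$ for all $i$, and $T\ge\max\{n,3\}$. There is a policy that uses only the revenues, the limits and $T$, performs a number of operations polynomial in $n$ and $T$, and has the following property. For every compact $\mathcal V$ and every adversary, with probability at least $1-1/T$, its total revenue is at least*

$$T\,\tau(\mathcal V)-c_0\sqrt{nT}\,\ln T\ \ge\ \frac{T\,Z(\mathcal V)}{1+p}-c_0\sqrt{nT}\,\ln T,$$

*where $c_0$ is an absolute constant.*

The additive loss does not depend on the capacity, the shape of $\mathcal V$, the size of the weights, or how often they change. The benchmark is a max-min value, as in the robust online decision making of Appel and Kosoy (2025). It is weaker than the hindsight benchmark of Chen et al. (2021), so their lower bound does not apply.

Our third result shows that the factors in both theorems are the best possible.

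**Theorem 1.3 (Approximation Threshold).** *Fix $\epsilon>0$, and consider either of the following classes of instances with explicitly listed finite $\mathcal V$.*

*(a) There is a single cardinality limit. In this case, let $\rho=1/2$.*

*(b) The categories are disjoint and $p\le\bar p$, for a fixed $\bar p\in(0,1)$. In this case, let $\rho=1/(1+\bar p)$.*

*It is NP-hard to compute a number between $(\rho+\epsilon)Z(\mathcal V)$ and $Z(\mathcal V)$. Unless NP = RP, no polynomial-time algorithm samples feasible assortments with worst-case expected revenue at least $(\rho+\epsilon)Z(\mathcal V)$. Under the same assumption, no polynomial-time policy, even one that knows $\mathcal V$, guarantees an expected total revenue of*

$$(\rho+\epsilon)\,TZ(\mathcal V)-(\max\nolimits_iw_i)\,\mathrm{poly}(n)\,T^{1-\delta}$$

*for a fixed $\delta>0$. These statements hold even when there are only two distinct revenues and all nonzero preference weights are equal.*

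For finite $\mathcal V$, linear programming duality gives

$$Z(\mathcal V)=\min_\theta\ \max_{S\in\mathcal F}\ \sum_{\boldsymbol v\in\mathcal V}\theta(\boldsymbol v)f(S,\boldsymbol v),$$

where $\theta$ ranges over the priors on $\mathcal V$. The inner problem is the Mixture Logit problem, which Rusmevichientong and Topaloglu (2009) contrast with their robust formulation. Thus, although that problem is hard to approximate within any constant for a given prior, its value under the least favorable prior has approximation threshold $1/2$.

Without limits, the robust revenue equals the worst-case revenue of a firm that is told the weights in advance (Rusmevichientong and Topaloglu 2012). With limits, an approximate form of this identity survives for convex sets.

**Corollary 1.4 (Convex Uncertainty).** *Let $\bar Z(\mathcal V)=\min_{\boldsymbol v\in\mathcal V}\max_{S\in\mathcal F}f(S,\boldsymbol v)$. If the limits are laminar and $\mathcal V\subseteq[0,b]^n$ is compact and convex, then*

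$$\frac{\bar Z(\mathcal V)}{1+b}\le\tau(\mathcal V)\le Z(\mathcal V)\le\bar Z(\mathcal V).$$

*For every $b>0$, the ratio $Z(\mathcal V)/\bar Z(\mathcal V)$ can be arbitrarily close to $1/(1+b)$.*

The proof of Theorem 1.1 builds on the threshold argument for prophet inequalities of Samuel-Cahn (1984). Gallego and Berbeglia (2022) bring this argument and the quantities $\omega_i$ to assortment optimization. The closest earlier result is Lemma 2 of El Housni and Hennebelle (2026). It gives a factor of $1/2$ for one known logit model with negatively associated product availabilities, and its proof contains the inequality in our Lemma 2.2. Theorem 1.1 adds the dependence on $p$ and the observation that, for a max-min objective, one threshold and one frequency vector serve all models at once. Our main technical contributions are Theorems 1.2 and 1.3.

## 2. Proof of Theorem 1.1

We use two lemmas. The first describes pivotal sampling, which is due to Deville and Tillé (1998) and Srinivasan (2001). Its negative dependence properties are known (Dubhashi et al. 2007), and we include a short proof of the form that we need. We write $\boldsymbol X_{-i}$ for the vector $\boldsymbol X$ without coordinate $i$.

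**Lemma 2.1 (Rounding).** *For any $\boldsymbol x\in[0,1]^n$, we can sample $\boldsymbol X\in\{0,1\}^n$ in polynomial time so that*

*(a) $\mathbb E\boldsymbol X=\boldsymbol x$,*

*(b) $\sum_{i\in C}X_i\le\lceil\sum_{i\in C}x_i\rceil$ for all $C\in\mathcal L$, and*

*(c) $\mathbb E[X_i\,h(\boldsymbol X_{-i})]\ge x_i\,\mathbb E\,h(\boldsymbol X_{-i})$ for all $i$ and all nonincreasing $h$.*

*Proof.* We use induction on the number of fractional coordinates. If there is at most one, then we round it with a coin flip, and all three properties hold.

Otherwise, take a minimal set in $\mathcal L\cup\{N\}$ with at least two fractional coordinates, and let $j$ and $k$ be two of them. Define $\boldsymbol x'$, which agrees with $\boldsymbol x$ outside $\{j,k\}$, and a probability $\kappa$ as follows.

- **Case 1.** If $x_j+x_k\le1$, let $(x'_j,x'_k)=(x_j+x_k,\,0)$ and $\kappa=x_j/(x_j+x_k)$.
- **Case 2.** If $x_j+x_k>1$, let $(x'_j,x'_k)=(x_j+x_k-1,\,1)$ and $\kappa=(1-x_j)/(2-x_j-x_k)$.

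Round $\boldsymbol x'$ to $\boldsymbol X'$ by the induction hypothesis. Using an independent coin, set $\boldsymbol X=\boldsymbol X'$ with probability $\kappa$, and otherwise swap coordinates $j$ and $k$. Property (a) follows from the choice of $\kappa$.

A category containing exactly one of $j$ and $k$ is a proper subset of the minimal set. It therefore has only one fractional coordinate, and (b) holds for it. For any other category, the sums of $\boldsymbol x$ and $\boldsymbol X$ equal those of $\boldsymbol x'$ and $\boldsymbol X'$, and (b) follows by induction.

For $i\notin\{j,k\}$, property (c) follows by conditioning on the coin. For $i=j$, let $\boldsymbol W$ collect the coordinates outside $\{j,k\}$. In Case 1, we have $X_j=1$ exactly when there is no swap and $X'_j=1$, so

$$\mathbb E[h(X_k,\boldsymbol W)\mid X_j=1]=\mathbb E[h(0,\boldsymbol W)\mid X'_j=1]\ge\mathbb E\,h(0,\boldsymbol W)\ge\mathbb E\,h(X_k,\boldsymbol W).$$

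In Case 2, we have $X_j=0$ exactly when there is no swap and $X'_j=0$, so

$$\mathbb E[h(X_k,\boldsymbol W)\mid X_j=0]=\mathbb E[h(1,\boldsymbol W)\mid X'_j=0]\le\mathbb E\,h(1,\boldsymbol W)\le\mathbb E\,h(X_k,\boldsymbol W).$$

Each display gives (c). The argument for $i=k$ is symmetric. □

For $\boldsymbol x\in\mathcal P$ and $z\ge0$, let $R(\boldsymbol x,z)=\{i:X_i=1,\ w_i>z\}$, where $\boldsymbol X$ is given by Lemma 2.1. By property (b), this random assortment is always feasible. The next lemma compares the sales of a product with the probability that nothing is sold.

**Lemma 2.2 (Sales and No-Purchases).** *Let $R=R(\boldsymbol x,z)$. For all $\boldsymbol v\in\Re^n_+$ and all $i$ with $w_i>z$,*

$$\mathbb E\,\phi_i(R,\boldsymbol v)\ \ge\ x_i\,\omega_i(\boldsymbol v)\,\mathbb E\,\phi_0(R,\boldsymbol v).$$

*Proof.* Let $W=\sum_{j\in R\setminus\{i\}}v_j$, which is a nondecreasing function of $\boldsymbol X_{-i}$. Since $1+v_i+W\le(1+v_i)(1+W)$, we have $\phi_i(R,\boldsymbol v)\ge X_i\,\omega_i(\boldsymbol v)/(1+W)$. The result follows from Lemma 2.1(c) and the inequality $1/(1+W)\ge\phi_0(R,\boldsymbol v)$. □

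We can now prove Theorem 1.1.

*Proof.* Write $\tau=\tau(\mathcal V)$. For any $z\in[0,\tau]$, we have $H(z)\ge z$, so some $\boldsymbol x\in\mathcal P$ satisfies

$$\sum_{i\in N}x_i\,\omega_i(\boldsymbol v)\,(w_i-z)^+\ge z\qquad\text{for all }\boldsymbol v\in\mathcal V.\tag{1}$$

For any such $\boldsymbol x$, the assortment $R=R(\boldsymbol x,z)$ and every $\boldsymbol v\in\mathcal V$, Lemma 2.2 gives

$$\mathbb Ef(R,\boldsymbol v)-z=\sum_{i\in N}(w_i-z)^+\,\mathbb E\phi_i(R,\boldsymbol v)-z\,\mathbb E\phi_0(R,\boldsymbol v)\ \ge\ 0 .$$

Taking $z=\tau$ shows that $Z(\mathcal V)\ge\tau$.

For the upper bound, every $S\in\mathcal F$ and $\boldsymbol v\in\mathcal V$ satisfy

$$f(S,\boldsymbol v)=\tau\,[1-\phi_0(S,\boldsymbol v)]+\sum_{i\in S}(w_i-\tau)\,\phi_i(S,\boldsymbol v)\le p\,\tau+\sum_{i\in S}\omega_i(\boldsymbol v)(w_i-\tau)^+ .$$

The inclusion probabilities of any distribution on $\mathcal F$ form a point of $\mathcal P$. Taking expectations and minimizing over $\boldsymbol v$, we get $Z(\mathcal V)\le p\tau+H(\tau)=(1+p)\tau$.

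Now suppose that $\mathcal V$ is finite. If $\boldsymbol 0\in\mathcal V$, then $Z(\mathcal V)=0$ and there is nothing to prove. Otherwise, the point $(1/n,\ldots,1/n)\in\mathcal P$ shows that $\tau\ge\omega_{\min}w_{\min}/(2n)$, where $w_{\min}$ is the smallest revenue and $\omega_{\min}$ is the smallest positive $\omega_i(\boldsymbol v)$. For fixed $z$, finding a solution to (1) is a linear program. Hence bisection finds $z\ge(1-\epsilon)\tau$ and a solution to (1) in the stated time.

Finally, take $\epsilon=1/[2(1+\max_{\boldsymbol v\in\mathcal V}\sum_iv_i)]$. Then $\epsilon\le(1-p)/2$, so $(1-\epsilon)/(1+p)\ge1/2$. □

*Proof of Corollary 1.4.* The inequality $Z(\mathcal V)\le\bar Z(\mathcal V)$ is immediate. Write $\bar Z=\bar Z(\mathcal V)$. For each $\boldsymbol v\in\mathcal V$, some $S\in\mathcal F$ has $f(S,\boldsymbol v)\ge\bar Z$, which means that $\sum_{i\in S}v_i(w_i-\bar Z)\ge\bar Z$. By the minimax theorem for bilinear functions, a single $\boldsymbol x\in\mathcal P$ satisfies $\sum_ix_iv_i(w_i-\bar Z)^+\ge\bar Z$ for all $\boldsymbol v\in\mathcal V$. Since $\omega_i(\boldsymbol v)\ge v_i/(1+b)$, this point satisfies (1) with $z=\bar Z/(1+b)$. Therefore $\tau(\mathcal V)\ge\bar Z/(1+b)$.

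For tightness, take unit revenues, a cardinality limit of one, and $\mathcal V=\{\boldsymbol v\ge\boldsymbol 0:\sum_iv_i=b\}$. Then $\bar Z=b/(n+b)$. Some product is offered with probability at most $1/n$, so $Z(\mathcal V)\le b/[n(1+b)]$. Let $n\to\infty$. □

## 3. Proof of Theorem 1.2

The firm cannot evaluate the constraints in (1), and it cannot estimate weights that change in every period. However, Lemma 2.2 says that the sales of product $i$, divided by $x_i$, are in expectation at least $\omega_i(\boldsymbol v^t)$ times the no-purchase probability. This multiplier is unknown and depends on the firm's own decision, but it is the same for all products. We can therefore run an online linear optimization method directly on observed sales, and compare its gains with the number of customers who buy nothing. A descending search takes care of the unknown threshold.

The linear optimization method combines two standard devices: mirror descent with a logarithmic barrier (see Wei and Luo 2018) and the optimistic bias of Auer et al. (2002).

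### 3.1 The Policy

Let $\ell=\ln T$, $\Psi(\boldsymbol x)=-\sum_i\ln x_i$, and $\mathcal P'=\{\boldsymbol x\in\mathcal P:x_i\ge1/(nT)\ \forall i\}$. We call $\boldsymbol x\in\mathcal P'$ a *near-minimizer* of a function $F$ if

$$\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle\ge-1/T\qquad\text{for all }\boldsymbol y\in\mathcal P'.$$

We only need near-minimizers of $\Psi$ plus a linear function. The Hessian of such a function has norm at most $(nT)^2$ on $\mathcal P'$. Hence the Frank–Wolfe method finds a near-minimizer with polynomially many linear optimizations over $\mathcal P'$ (Jaggi 2013).

A *trial* has a threshold $z\in[0,1]$ and a length $L$. Its parameters are

$$Q=\sqrt{nL\ell},\qquad\eta=\min\{1/4,\sqrt{n\ell/L}\},\qquad\beta=\eta/n,\qquad a_i=(w_i-z)^+ .$$

We number its periods $1,2,\ldots$, let $I_t\in N\cup\{0\}$ be the customer's choice, and set $w_0=a_0=0$. The trial starts from a near-minimizer $\boldsymbol x^1$ of $\Psi$ and repeats the following steps for at most $L$ periods.

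1. Offer $R(\boldsymbol x^t,z)$ and observe $I_t$.
2. If the *deficit* $\sum_{s\le t}(z-w_{I_s})$ exceeds $11Q$, then abort the trial.
3. Set $g^t_i=(a_i\mathbf 1\{I_t=i\}+\beta)/x^t_i$ for all $i\in N$. Let $\boldsymbol x^{t+1}$ be a near-minimizer of $\Psi(\boldsymbol x)-\langle\nabla\Psi(\boldsymbol x^t)+\eta\boldsymbol g^t,\boldsymbol x\rangle$.

Let $J=\lceil\sqrt{T/n}/\ell\rceil$. The policy begins with a trial with $z=1$ and $L=1$. After a trial that does not abort, it doubles $L$. After a trial that aborts, it lowers $z$ by $1/J$ and resets $L$ to one. It stops after $T$ customers. A trial with $z=0$ cannot abort, so the threshold stays nonnegative.

### 3.2 Analysis

The following lemma shows that an abort is strong evidence that the threshold is too high.

**Lemma 3.1 (Attainable Thresholds Survive).** *Conditional on the history before it starts, a trial with $z\le\tau(\mathcal V)$ aborts with probability at most $1/T^2$.*

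*Proof.* If $L<16n\ell$, then the deficit is at most $L<4Q$. So assume that $L\ge16n\ell$, in which case $\eta L=n\ell/\eta=Q$.

Let $\boldsymbol x^*$ satisfy (1), and set $y_i=(1-1/T)x^*_i+1/(nT)$ and $z'=(1-1/T)z$. Then $\boldsymbol y\in\mathcal P'$, and $\sum_iy_ia_i\omega_i(\boldsymbol v)\ge z'$ for all $\boldsymbol v\in\mathcal V$. Below, $m\le\min\{L,T\}$ denotes any period of the trial.

First, we show that the gains of $\boldsymbol y$ pay for the no-purchases. Define

$$Y_t=\sum_{i\in N}\frac{y_ia_i}{x^t_i}\mathbf 1\{I_t=i\}-z'\,\mathbf 1\{I_t=0\},\qquad B_t=1+\sum_{i\in N}\frac{y_i}{x_i^t}.$$

Let $\mathbb E_t$ denote expectation conditional on everything up to and including the choice of $\boldsymbol v^t$. Lemma 2.2 gives $\mathbb E_tY_t\ge0$. Exactly one indicator in $Y_t$ equals one, and product $i$ sells with probability at most $x_i^t$, so $\mathbb E_tY_t^2\le B_t$.

We have $\beta Y_t\ge-1$, and $e^{-s}\le1-s+s^2$ for $s\ge-1$. It follows that $\exp\big(-\beta\sum_{t\le m}(Y_t+\beta B_t)\big)$ is a nonnegative supermartingale that starts at one. By the maximal inequality, with probability at least $1-1/T^2$,

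$$\sum_{t\le m}(Y_t+\beta B_t)\ge-2\ell/\beta=-2Q\qquad\text{for all }m.$$

Note that $\langle\boldsymbol g^t,\boldsymbol y\rangle=Y_t+\beta B_t-\beta+z'\mathbf 1\{I_t=0\}$. Also, $\beta m\le Q$ and $(z-z')m\le1\le Q$. Therefore, on this event,

$$\sum_{t\le m}\langle\boldsymbol g^t,\boldsymbol y\rangle\ge z\sum_{t\le m}\mathbf 1\{I_t=0\}-4Q\qquad\text{for all }m.\tag{2}$$

Second, we compare the iterates with $\boldsymbol y$. Let $D(\boldsymbol y,\boldsymbol x)=\Psi(\boldsymbol y)-\Psi(\boldsymbol x)-\langle\nabla\Psi(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle\ge0$. The near-minimizer condition for $\boldsymbol x^{t+1}$ rearranges to

$$\eta\langle\boldsymbol g^t,\boldsymbol y-\boldsymbol x^t\rangle\le D(\boldsymbol y,\boldsymbol x^t)-D(\boldsymbol y,\boldsymbol x^{t+1})+\frac1T+\Big[\eta\langle\boldsymbol g^t,\boldsymbol x^{t+1}-\boldsymbol x^t\rangle-D(\boldsymbol x^{t+1},\boldsymbol x^t)\Big].$$

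Put $s_i=\eta g_i^tx_i^t\in[0,1/2]$ and $r_i=x_i^{t+1}/x_i^t$. Maximizing over each $r_i>0$, we bound the bracket by

$$\sum_i\big[s_i(r_i-1)-(r_i-1-\ln r_i)\big]\le\sum_i\big[-s_i-\ln(1-s_i)\big]\le\sum_is_i^2\le\eta^2(1+2\beta+n\beta^2)\le2\eta^2 .$$

Since $0\le\Psi\le n\ln(nT)\le2n\ell$ on $\mathcal P'$, the choice of $\boldsymbol x^1$ gives $D(\boldsymbol y,\boldsymbol x^1)\le2n\ell+1$. Summing over the periods and using $n\ell\ge1$, we obtain

$$\sum_{t\le m}\langle\boldsymbol g^t,\boldsymbol y-\boldsymbol x^t\rangle\le\frac{2n\ell+2}{\eta}+2\eta m\le6Q.\tag{3}$$

Finally, $\langle\boldsymbol g^t,\boldsymbol x^t\rangle=a_{I_t}+\eta$. Only products with $w_i>z$ are offered, so $z-w_{I_t}=z\mathbf 1\{I_t=0\}-a_{I_t}$. By (2) and (3), the deficit after any period $m$ is at most $4Q+6Q+\eta m\le11Q$, and the trial does not abort. □

We can now prove Theorem 1.2.

*Proof.* Write $\tau=\tau(\mathcal V)$, and let $T_z$ be the number of periods in which the threshold is $z$. Every trial ends with a deficit of at most $11Q+1\le12\sqrt{nL\ell}$. The trials with threshold $z$ have lengths $L=1,2,4,\ldots$. All but the last are completed, so the last has $L\le T_z$. Summing the geometric series, their total deficit is at most $41\sqrt{n\ell T_z}$. Thus the total revenue falls short of $T\tau$ by at most

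$$\sum_z\Big[41\sqrt{n\ell T_z}-(z-\tau)\,T_z\Big].\tag{4}$$

There are at most $T$ trials. By Lemma 3.1, with probability at least $1-1/T$, no trial with $z\le\tau$ aborts. On this event, every threshold that is used exceeds $\tau-1/J$.

At most two thresholds satisfy $|z-\tau|<1/J$, and together they contribute at most $82\sqrt{n\ell T}+T/J$ to (4). Each remaining threshold has $k/J\le z-\tau<(k+1)/J$ for a different $k\in\{1,\ldots,J\}$. Maximizing over $T_z$ shows that it contributes at most $41^2n\ell J/(4k)$. Hence (4) is

$$O\Big(\sqrt{n\ell T}+T/J+n\ell J(1+\ln J)\Big).$$

We have $T/J\le\ell\sqrt{nT}$. If $J=1$, then the last term is $n\ell\le\ell\sqrt{nT}$. If $J\ge2$, then $J\le2\sqrt{T/n}/\ell$ and $1+\ln J\le2\ell$, so the last term is at most $4\ell\sqrt{nT}$. This proves the first bound in the theorem, and the second follows from Theorem 1.1. □

## 4. Proof of Theorem 1.3

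In our construction, each customer class earns the firm revenue in two ways. Cheap products earn a steady amount when they are almost always offered. Expensive products earn about one more unit on average, although they are rarely offered. To collect both amounts, the firm must withdraw the cheap products of a class precisely when one of its expensive products appears. We show that coordinating these withdrawals across classes is NP-hard.

We reduce from Label Cover. An instance consists of a bipartite graph with left vertices $\mathcal U$ and right vertices $\mathcal Y$, label sets $A$ and $B$, and a map $\pi_e:A\to B$ for each edge $e$. A labeling $\sigma$ assigns labels in $A$ to $\mathcal U$ and labels in $B$ to $\mathcal Y$. It satisfies the edge $e=(u,y)$ if $\pi_e(\sigma(u))=\sigma(y)$. The following result is due to Arora et al. (1998) and Raz (1998); see Feige (1998) for the regular form.

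**Lemma 4.1 (Label Cover).** *For every $\zeta>0$, there are finite sets $A$ and $B$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\zeta$ of the edges. This holds when all left vertices have the same degree.*

Three devices in the reduction have precedents. We hide a vertex in a long tuple, as in Feige and Kilian (2000). We use a symmetric family of solutions, as in Feige et al. (2002). We also use the second-moment calculation behind the leftover hash lemma of Impagliazzo et al. (1989).

### 4.1 The Construction

Fix integers $q\ge2$ and $1\le M\le q^2$. Let $d=2q^5$, and take a Label Cover instance with $\zeta=q^{-3}$. Let $\mathbb Z_q$ be the integers modulo $q$, and let $\mathcal G$ be the set of all functions from $B$ to $\mathbb Z_q$. There are two kinds of products.

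- For each $\boldsymbol u\in\mathcal U^d$, $\boldsymbol a\in A^d$ and $s\in\mathbb Z_q$, there is a *premium* product $(\boldsymbol u,\boldsymbol a,s)$ with revenue $q^2$. The premium products with the same $\boldsymbol u$ form a *block*.
- For each $y\in\mathcal Y$, $g\in\mathcal G$ and $c\in\mathbb Z_q$, there is a *group* $(y,g,c)$ of $M$ *basic* products with revenue one.

The cardinality limit is $K=|\mathcal U|^d+n_0$, where $n_0$ is the number of basic products. Replacing the graph by $r$ disjoint copies preserves the two cases in Lemma 4.1, multiplies $n_0$ by $r$, and multiplies $|\mathcal U|^d$ by $r^d$. Taking $r=|\mathcal Y|\,q^{|B|+4}$, we may therefore assume that

$$K\le(1+1/q)\,|\mathcal U|^d.\tag{5}$$

A customer class is a tuple $(\boldsymbol u,j,e,g,c)$, where $\boldsymbol u\in\mathcal U^d$, $j\in\{1,\ldots,d\}$, $e=(u_j,y)$ is an edge at $u_j$, $g\in\mathcal G$ and $c\in\mathbb Z_q$. This class puts weight $1/q$ on each basic product in the group $(y,g,c)$, and on each premium product $(\boldsymbol u,\boldsymbol a,s)$ in block $\boldsymbol u$ for which

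$$g(\pi_e(a_j))+s=c.$$

All of its other weights are zero. The set $\mathcal V$ consists of these weight vectors. For fixed $q$, the construction has polynomial size.

Consider a class and an assortment. Let $k$ be the number of offered premium products with positive weight, and let $\lambda$ be the total weight of the offered basic products. The expected revenue from the class is

$$\frac{qk+\lambda}{1+k/q+\lambda}.\tag{6}$$

Let $F(S)$ be the average of this revenue over all classes. Clearly, $Z(\mathcal V)\le\max_{S\in\mathcal F}F(S)$.

### 4.2 Analysis

The first lemma turns a satisfying labeling into a rotation among $q$ assortments.

**Lemma 4.2 (Satisfiable Instances).** *If some labeling satisfies all edges, then there is a distribution over assortments, each containing one product from every block, whose expected revenue from every class is at least*

$$\Big(1-\frac1q\Big)\Big(1+\frac{M}{q+M}\Big).$$

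*Proof.* Let $\sigma$ be such a labeling, and draw $s$ uniformly from $\mathbb Z_q$. From each block $\boldsymbol u$, offer the product $(\boldsymbol u,(\sigma(u_1),\ldots,\sigma(u_d)),s)$. Offer all of the group $(y,g,c)$ if $c\ne g(\sigma(y))+s$, and none of it otherwise. This assortment has at most $K$ products.

Fix a class, and recall that $\pi_e(\sigma(u_j))=\sigma(y)$. With probability $1/q$, we have $c=g(\sigma(y))+s$, so $k=1$ and $\lambda=0$. Otherwise, $k=0$ and $\lambda=M/q$. By (6), the expected revenue is

$$\frac{q}{q+1}+\Big(1-\frac1q\Big)\frac{M}{q+M},$$

which is at least the stated amount. □

The second lemma shows that, without a good labeling, the two sources of revenue cannot be combined. This holds however the assortment spreads its capacity over the blocks.

**Lemma 4.3 (Unsatisfiable Instances).** *If every labeling satisfies at most a fraction $q^{-3}$ of the edges, then $F(S)\le1+5/q$ whenever $|S|\le K$.*

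*Proof.* Expectations refer to a uniformly random class. Since the left degrees are equal, $\boldsymbol u$ and $j$ are independent and uniform, and the edge $e=(u,y)$, with $u=u_j$, is uniform over all edges. The pair $(g,c)$ is uniform and independent of $(\boldsymbol u,j,e)$.

**Step 1: Removing crowded blocks.** Let $m(\boldsymbol u)$ be the number of products of $S$ in block $\boldsymbol u$. By (5), $\mathbb Em\le1+1/q\le2$. Hence at most a fraction $2/q^3$ of the blocks have $m(\boldsymbol u)>q^3$. Emptying these blocks affects only their own classes, each of which yields revenue at most $q^2$, so it lowers $F(S)$ by at most $2/q$. It suffices to prove that $F(S)\le1+3/q$ when $m\le q^3$ everywhere.

**Step 2: Extracting a fractional labeling.** For $u\in\mathcal U$, $a\in A$ and $s\in\mathbb Z_q$, define

$$\xi_u(a,s)=\mathbb E\Big[\,\big|\{\boldsymbol a:(\boldsymbol u,\boldsymbol a,s)\in S,\ a_j=a\}\big|\ \Big|\ u_j=u\Big],\qquad\nu_u=\sum_{a,s}\xi_u(a,s).$$

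For a fixed coordinate $i$, let $m_i(u)=\mathbb E[m(\boldsymbol u)\mid u_i=u]$, so that $\nu_u=\frac1d\sum_{i=1}^dm_i(u)$. The variables $m_i(u_i)-\mathbb Em$ are the projections of $m-\mathbb Em$ onto the mean-zero functions of the individual coordinates. These subspaces are mutually orthogonal, so

$$\sum_{i=1}^d\operatorname{Var}(m_i)\le\operatorname{Var}(m)\le q^3\,\mathbb Em\le2q^3 .$$

By convexity of the variance, $\operatorname{Var}(\nu_u)\le2q^3/d=q^{-2}$. Together with $\mathbb E\nu_u\le1+1/q$, this gives

$$\mathbb E(\nu_u-1)^+\le2/q.\tag{7}$$

Let $\tilde\xi_u=\xi_u/\max\{1,\nu_u\}$, which has total mass at most one.

**Step 3: Accounting for the basic products.** Define

$$h(y,g,c)=q\,\mathbb E[k\mid y,g,c]=q\,\mathbb E\Big[\sum_{a\in A}\xi_u\big(a,\,c-g(\pi_e(a))\big)\ \Big|\ y,g,c\Big].$$

Define $\tilde h\le h$ by the last expression with $\tilde\xi$ in place of $\xi$. Averaging over $c$ and using (7), we get $\mathbb E[h-\tilde h]=\mathbb E(\nu_u-1)^+\le2/q$.

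The weight $\lambda$ in (6) depends only on $(y,g,c)$. Hence the conditional expected revenue given $(y,g,c)$ is at most $(h+\lambda)/(1+\lambda)\le\max\{1,h\}$. It follows that

$$F(S)\le1+\mathbb E(\tilde h-1)^++2/q.\tag{8}$$

**Step 4: Using unsatisfiability.** For $b\in B$, let

$$\psi_y(b,s)=\mathbb E\Big[\sum_{a:\,\pi_e(a)=b}\tilde\xi_u(a,s)\ \Big|\ y\Big],\qquad\psi_y(b)=\sum_s\psi_y(b,s),$$

so that $\sum_b\psi_y(b)\le1$. Give each left vertex $u$ the label $a$ with probability $\sum_s\tilde\xi_u(a,s)$, assigning any remaining probability arbitrarily. Give each right vertex $y$ a label that maximizes $\psi_y(b)$. This random labeling satisfies, in expectation, at least a fraction $\mathbb E\max_b\psi_y(b)$ of the edges. Therefore $\mathbb E\max_b\psi_y(b)\le q^{-3}$.

Now fix $y$ and $c$. We have

$$\tilde h(y,g,c)=\sum_{b\in B}q\,\psi_y(b,\,c-g(b)).$$

The values $g(b)$ are independent and uniform, so the summands are independent. The summand for $b$ has mean $\psi_y(b)$ and second moment $q\sum_s\psi_y(b,s)^2\le q\,\psi_y(b)^2$. Thus $\tilde h$ has conditional mean at most one and conditional variance at most $q\max_b\psi_y(b)$. By the Cauchy–Schwarz inequality,

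$$\mathbb E(\tilde h-1)^+\le\sqrt{q\,\mathbb E\max\nolimits_b\psi_y(b)}\le1/q .$$

Substituting into (8) gives $F(S)\le1+3/q$, as required. □

We can now prove Theorem 1.3.

*Proof.* For class (a), take $M=q^2$. The bound in Lemma 4.2 tends to $2$ as $q\to\infty$.

For class (b), take $M=\lfloor q\bar p/(1-\bar p)\rfloor-1$, which lies in $[1,q^2]$ for large $q$. Replace the cardinality limit by a limit of one on each block. Every feasible assortment still has at most $K$ products, and the assortments in Lemma 4.2 remain feasible, so both lemmas apply. A feasible assortment has total weight at most $(M+1)/q\le\bar p/(1-\bar p)$ for every class, so $p\le\bar p$. The bound in Lemma 4.2 tends to $1+\bar p$.

In either class, the limit is $1/\rho$. We can therefore fix $q$ so that satisfiable instances have

$$(\rho+\epsilon)\,Z(\mathcal V)\ge1+5/q+\epsilon/2 .$$

In the other case of Lemma 4.1, we have $Z(\mathcal V)\le\max_{S\in\mathcal F}F(S)\le1+5/q$. This proves NP-hardness.

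Next, suppose that we have a sampling algorithm as in the theorem. On a satisfiable instance, its output has $\mathbb EF(S)\ge1+5/q+\epsilon/2$. Suppose instead that we have a policy as in the theorem. Simulate it with independent, uniformly random classes, and let $S$ be the assortment offered in a uniformly random period. For a polynomially large $T$, the additive loss per period is at most $\epsilon/4$, so $\mathbb EF(S)\ge1+5/q+\epsilon/4$.

Since $F\le q^2$, in both situations we obtain $F(S)>1+5/q$ with probability at least $\epsilon/(4q^2)$. This inequality can be checked in polynomial time, and it never holds in the other case of Lemma 4.1. Repeating the experiment a constant number of times shows that NP = RP. □

## 5. The Nested Logit Model

Rusmevichientong and Topaloglu (2009) close by asking whether their analysis extends to the nested logit model. For randomized assortments and general finite uncertainty sets, we show that even a constant-factor guarantee is out of reach. Place all products in one nest with dissimilarity parameter $\gamma$. Writing $V=\sum_{i\in S}v_i$, the expected revenue is

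$$f_\gamma(S,\boldsymbol v)=\frac{V^\gamma}{1+V^\gamma}\cdot\frac{\sum_{i\in S}w_iv_i}{V},$$

and it is zero when $V=0$. The case $\gamma=1$ is the multinomial logit model. Let $Z_\gamma(\mathcal V)$ be the randomized robust revenue under $f_\gamma$ when every assortment is feasible.

**Proposition 5.1 (One Nest).** *For any fixed rational $\gamma\in(0,1)$ and any $\epsilon>0$, it is NP-hard to approximate $Z_\gamma(\mathcal V)$ within a factor of $n^{1-\epsilon}$ for explicitly listed finite $\mathcal V$, with revenues and weights encoded in binary.*

*Proof.* Take a graph on $N$ with chromatic number $\chi$ and fractional chromatic number $\chi_f\le n$. We use two known results: $\chi\le(1+\ln n)\chi_f$ (Lovász 1975), and $\chi$ is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$ (Zuckerman 2007).

Let $\Lambda=\lceil(2n)^{1/(1-\gamma)}\rceil$, $\Gamma=2n^2\Lambda$ and $w_i=\Gamma^{n-i}$. Let $\alpha_i\le1$ be the smallest integer power of two with $w_i\alpha_i^\gamma\ge1$, so that $w_i\alpha_i^\gamma\le2$. The vector $\boldsymbol v^i$ puts weight $\alpha_i$ on product $i$, weight $\Lambda\alpha_i$ on each neighbor $j>i$, and zero elsewhere. Let $\mathcal V=\{\boldsymbol v^1,\ldots,\boldsymbol v^n\}$. All numbers have polynomial length.

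Let $I(S)$ consist of those $i\in S$ that have no neighbor $j>i$ in $S$. This set is independent, and it equals $S$ when $S$ is independent. If $i\in I(S)$, then $1/2\le f_\gamma(S,\boldsymbol v^i)\le2$. If $i\notin I(S)$, then either $V=0$, or $\Lambda\alpha_i\le V\le n\Lambda\alpha_i$ and

$$f_\gamma(S,\boldsymbol v^i)\le w_i\alpha_iV^{\gamma-1}+\frac{w_i}{\Gamma}V^\gamma\le w_i\alpha_i^\gamma\Big(\Lambda^{\gamma-1}+\frac{n\Lambda}{\Gamma}\Big)\le\frac2n .$$

Offering a random color class of an optimal coloring shows that $Z_\gamma(\mathcal V)\ge1/(2\chi)$. Conversely, by the definition of $\chi_f$, under any distribution of $S$ some vertex belongs to $I(S)$ with probability at most $1/\chi_f$. Hence

$$\frac1{2\chi}\le Z_\gamma(\mathcal V)\le\frac2{\chi_f}+\frac2n\le\frac{4(1+\ln n)}{\chi}.$$

An approximation of $Z_\gamma(\mathcal V)$ within $n^{1-\epsilon}$ would therefore approximate $\chi$ within $8(1+\ln n)\,n^{1-\epsilon}$, which is at most $n^{1-\epsilon/2}$ for large $n$. □

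## 6. Conclusions

Under laminar capacity limits, a firm can protect itself against uncertain logit preferences by rotating the products above a single revenue threshold. This secures a fraction $1/(1+p)>1/2$ of the best randomized worst-case revenue, and the same guarantee can be approached from sales alone when the uncertainty set is unknown. Unless NP = RP, no efficient method improves this factor by a constant over all finite uncertainty sets and laminar limits.

Two questions remain. For a fixed $\bar p<1$, our hardness result uses category limits, and we do not know whether $1/(1+\bar p)$ is also the threshold under a single cardinality limit. Our hard instances also use nonconvex uncertainty sets, and the best computable factor for convex sets is open.
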